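# The Inaction Region of CSVIU Systems: Prescribed Shapes, Universal Sections and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal control of a CSVIU system (Control and State Variation Increase Uncertainty) vanishes on a set of states called the inaction region. Do Val and Campos describe this region as a slab, determined by a Riccati equation, with a bounded state-dependent correction. We show how little can be added to that description, even with one input, a standard quadratic cost and a convex problem.

For scalar discounted systems with nonzero Riccati gain, symmetric noises and an additive noise with a density, the possible inaction regions are exactly the compact symmetric neighborhoods of the origin. The system and the noise law depend on the set.

In higher dimension neither has to vary. For each $d$ and each discount factor $\alpha>0$ we construct one system, without nature noise, whose inaction region has every compact subset of $[0,1]^d$ among its sections by parallel cubes. Optimality is in the overtaking sense when $\alpha\ge1$. For $\alpha<1$ the statement persists, to any accuracy, under small nondegenerate noise. It cannot persist exactly when that noise is Gaussian.

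Consequently the optimal law has no closed form, in the sense of o-minimal definability. Moreover, for a fixed rational system without nature noise, no algorithm decides whether a given rational state lies in the inaction region.

## 1. Introduction

A controller designed on a poor model has a reason to be cautious, since each action may add more uncertainty than it removes. The CSVIU model [2, 3] expresses this by letting the noise amplitude grow with the distance of the state and the control from an operating point. Its optimal control then has a region in which it does nothing. One would like to know the shape of that region and to compute it once and for all.

We consider the system studied by do Val and Campos [1],

$$
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+(\sigma_x+\bar\sigma_x\operatorname{diag}(|x_k|))\varepsilon^x_k+(\sigma_u+\bar\sigma_u|u_k|)\varepsilon^u_k+\sigma\omega_k,\\
y_k&=Cx_k+Du_k,
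\end{aligned}
\tag{1.1}
$$

with $x_k\in\mathbb R^n$ and a single input $u_k\in\mathbb R$. The noise vectors are i.i.d. in time. Their scalar components are independent, with zero mean and unit variance. The term $\sigma\omega_k$ is the *nature noise*. A control is admissible if each $u_k$ is a square integrable function of the noise before time $k$.

For $\alpha>0$, the energy is

$$
\mathcal E_2^{\kappa,\alpha}(u)=E\sum_{k=0}^{\kappa}\alpha^k\|y_k\|^2 .
$$

When $\alpha<1$, one minimizes its limit in $\kappa$. When $\alpha\ge1$, a control $u^*$ is optimal in the overtaking sense if $\limsup_\kappa[\mathcal E_2^{\kappa,\alpha}(u^*)-\mathcal E_2^{\kappa,\alpha}(u)]\le0$ for every admissible $u$.

**The Inaction Region.** In every case treated here the optimal control is unique and is a stationary feedback $u^*(x)$. The inaction region is

$$
\mathcal R^0=\{x\in\mathbb R^n:u^*(x)=0\}.
$$

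Theorems 3.1 and 4.3 of [1] represent $u^*$ as the Riccati feedback plus a bounded term. They locate $\mathcal R^0$ by the inequality of a slab, shifted by a bounded quantity that depends on the state. The shape that this dependence can produce is left open. One might hope that $\mathcal R^0$ is convex, or an interval in the scalar case, or at least given by a formula in the data. We show that all three hopes fail.

The first result, Theorem 3.1, determines all scalar discounted inaction regions under symmetric noises, a nature noise with a density, and Assumptions 2.1 below. An interval flanked by two Cantor sets is one of them.

That construction encodes the set in the noise law. The second result, Theorem 4.2, needs no such freedom. One fixed system with $\sigma=0$ has every compact subset of a cube as a section of $\mathcal R^0$, whatever the noise law. In the discounted case the sections are approximately preserved under small nondegenerate noise. The same construction gives the obstructions to formulas and algorithms in Corollary 4.3. All our examples satisfy the hypotheses of [1].

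The closest earlier results come from inverse optimal control. Boldrin and Montrucchio [4] showed that, under heavy discounting, any $C^2$ self-map of a compact convex set is the optimal policy of some concave problem. Baes, Diehl and Necoara [6] and Hempel, Goulart and Lygeros [7] realize continuous and piecewise affine maps through convex programs. In these works the objective, or the size of the program, changes with the target. Theorem 4.2 uses one finite list of coefficients for all targets. Nishimura and Yano [5] found chaotic solutions of a dynamic linear program, and numerical examples in [10] show a scalar stochastic regulator that saturates on separated intervals.

We borrow from [4] the principle that a heavily discounted future makes the present choice nearly myopic. The encoding of bit streams by saturated linear maps is due to Siegelmann and Sontag [8]. Undecidability of stability for such maps was proved in [9]. Here the saturations are produced by the optimal control of a convex problem.

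The paper is organized as follows. Section 2 gives the assumptions and two auxiliary results. Section 3 treats the scalar case. Section 4 constructs the universal system and examines Gaussian noise. Section 5 concludes.

## 2. Notation and Preliminary Results

We write $\|x\|_U^2=x^\top Ux$, $t_+=\max\{t,0\}$, and $r_\sigma$ for the spectral radius. The random vector $X(x,u)$ is the next state in (1.1) when $(x_k,u_k)=(x,u)$. As in [1], let

$$
\mathcal Z_x(U)=\operatorname{Diag}(\bar\sigma_x^\top U\bar\sigma_x),\qquad
\mathcal Z_u(U)=\bar\sigma_u^\top U\bar\sigma_u,\qquad
\mathcal L^\alpha(U)=\alpha(A^\top UA+\mathcal Z_x(U)).
$$

When $D^\top C=0$, the Riccati equation and its gain are

$$
\begin{gathered}
L=\mathcal L^\alpha(L)-\alpha\Lambda G^\top G+C^\top C,\\
\Lambda=B^\top LB+\mathcal Z_u(L)+\alpha^{-1}D^\top D,\qquad G=-\Lambda^{-1}B^\top LA .
\end{gathered}
\tag{2.1}
$$

Let $\mathcal W_x$ be the vector on the diagonal of $2\bar\sigma_x^\top L\sigma_x$, and let $\mathcal W_u=2\bar\sigma_u^\top L\sigma_u$.

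**Assumptions 2.1.** We call a system *regular* if:

- (i) $C^\top C\succ0$, $D^\top D>0$ and $D^\top C=0$;
- (ii) each column of $[\bar\sigma_x\ \bar\sigma_u]$ is a nonnegative multiple of the same column of $[\sigma_x\ \sigma_u]$, and $\bar\sigma_u\ne0$;
- (iii) $r_\sigma(\mathcal L^\alpha)<1$;
- (iv) $G\ne0$, and $r_\sigma(A+BG)<1/\alpha$ if $\alpha>1$.

Under (i) and (iii), the Riccati iteration started at zero increases and is bounded by $(I-\mathcal L^\alpha)^{-1}(C^\top C)$. Its limit $L\succ0$ solves (2.1) and defines the gain in (iv). Condition (iii) implies the detectability required in [1]. Condition (ii) implies the positivity in [1, Assumptions 4.1].

**Confinement to a slab.** The proof of [1, Lemma 2.4] treats as centered a product of the noise with the sign of the next state. That product need not be centered. We therefore do not use the formula of [1] for the correction term, and we prove the confinement directly in Appendix A.

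**Proposition 2.2.** *Consider a regular system with $\alpha<1$. Let $\rho\ge0$ be the least number such that*

$$
(A+BG)^\top L(A+BG)+\mathcal Z_x(L)+G^\top\mathcal Z_u(L)G\preceq\rho^2L .
$$

*Then $\alpha\rho<1$, and the following hold.*

- *(i) If $f$ is convex with at most quadratic growth, then $Ef(X(x,u))$ is convex in $(x,u)$ and is at least $Ef(X(x,0)+Bu)$.*
- *(ii) The optimal cost is $V(x)=\|x\|_L^2+f(x)$ with $f$ convex. With Lipschitz constants taken in $\|\cdot\|_L$,*
$$
\operatorname{Lip}(f)\le\frac{\alpha}{1-\alpha\rho}\operatorname{Lip}\bigl(x\mapsto\langle\mathcal W_x,|x|\rangle+\mathcal W_u|Gx|\bigr).
\tag{2.2}
$$
- *(iii) The optimal feedback $u^*(x)$ is the unique minimizer of $Q(x,u)=\|Cx+Du\|^2+\alpha EV(X(x,u))$. It is continuous, and $u^*(x)-Gx$ is bounded. Thus $\mathcal R^0$ is closed and lies between two parallel hyperplanes.*
- *(iv) If the noises are symmetric, then $V$ is even and $u^*$ is odd.*

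**Absolute values as costs.** CSVIU noise can generate any sum of absolute values of linear forms as a running cost. The proof is in Appendix B.

**Lemma 2.3.** *Let $\alpha>0$, let $\mathsf A\in\mathbb R^{N\times N}$ satisfy $\|\mathsf A\|<\min\{1,\alpha^{-1/2}\}$, and let $\mathsf B\in\mathbb R^N$. Let $\mathsf P\succ0$ have size $N+1$, and let $\mathsf F\in\mathbb R^{J\times(N+1)}$.*

*There are $\varrho>0$ and a system of dimension $O(N+J)$, satisfying Assumptions 2.1(i)–(iii), with the following property. For every noise law and every $\sigma=\epsilon I$ with $\epsilon\ge0$, its first $N$ coordinates obey $\xi_{k+1}=\mathsf A\xi_k+\mathsf Bu_k+\epsilon\omega_k'$, and*

$$
\mathcal E_2^{\kappa,\alpha}(u)-e_\kappa\ \uparrow\ \mathcal J_\epsilon(u):=E\sum_{k\ge0}\alpha^k\Bigl(\|z_k\|_{\mathsf P}^2+|u_k|+\bigl\|\mathsf Fz_k+\tfrac{\epsilon}{\varrho}\omega_k''\bigr\|_1\Bigr).
\tag{2.3}
$$

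*Here $z_k=(\xi_k,u_k)$, and $\omega_k',\omega_k''$ are disjoint blocks of $\omega_k$. The numbers $e_\kappa$ do not depend on the control, and they converge if $\alpha<1$.*

*Moreover, $G=(\mathsf G,0)$ and $r_\sigma(A+BG)=r_\sigma(\mathsf A+\mathsf B\mathsf G)$, where $\mathsf G$ is the gain of the deterministic regulator with cost $\sum_k\alpha^k\|z_k\|^2_{\mathsf P}$. If the data and $\alpha$ are rational, the system can be taken rational.*

For $\epsilon=0$, the series in (2.3) is a function of the control sequence alone. On the space $\sum\alpha^ku_k^2<\infty$ it is proper, lower semicontinuous and strongly convex, so it has a unique minimizer. Taking expectations shows that this deterministic sequence is the unique optimal control, for every $\alpha>0$. Its tails are optimal too, so it is a stationary feedback of $\xi$.

## 3. The Scalar Inaction Region

The first part of the next theorem lists the constraints on the region. The second shows that there are no others.

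**Theorem 3.1.** *Fix $0<\alpha<1$. Consider regular systems with $n=1$, symmetric noises, $\sigma\ne0$, and $\omega$ having a density.*

**I.** *The region $\mathcal R^0$ is compact, symmetric, and contains $0$ in its interior.*

**II.** *Every $K\subset\mathbb R$ with these three properties is the inaction region of such a system. The noises can be taken bounded.*

*Proof of part (I).* Compactness and symmetry follow from Proposition 2.2 and $G\ne0$. Parts (i) and (ii) of that proposition, with identity (A.1), give

$$
Q(x,u)-Q(x,0)\ge\alpha\Bigl(\mathcal W_u|u|+u\bigl[-2\Lambda Gx+B\,Ef'(X(x,0))\bigr]\Bigr).
$$

The function $f'$ is bounded and monotone, and $X(x,0)$ has a density. Hence the bracket is continuous in $x$. It vanishes at $0$ by symmetry. Since $\mathcal W_u>0$, the control $u=0$ is optimal near $x=0$. ∎

*Proof of part (II).* Choose $h>0$ with $[-3h,3h]\subset K$. Put $R=\max K$ and $R_1=R+2h$.

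*Step 1: an increasing function that encodes $K$.* Define the 1-Lipschitz function

$$
\varphi(t)=\begin{cases}0,&t\le0,\\ t,&0\le t\le2h,\\ 4h-t,&2h\le t\le4h,\\ -\operatorname{dist}(t-h,K),&t\ge4h.\end{cases}
$$

Let $\Gamma$ be the odd function with $\Gamma(t)=\sum_{j\ge0}3^j\varphi(t-2jh)$ for $t\ge0$. Then $\Gamma(t)=t$ on $[-2h,2h]$. Almost everywhere on $(2ih,2(i+1)h)$ we have $\Gamma'\ge3^i-\sum_{j<i}3^j\ge1$. For $x\ge h$,

$$
\Gamma(x+h)-3\Gamma(x-h)=\varphi(x+h),\qquad\text{and}\qquad \varphi(x+h)\ge0\iff x\in K .
\tag{3.1}
$$

*Step 2: the system.* Fix $0<\nu\le\min\{1/4,\ h/(3+3R_1)\}$, and set

$$
c=\frac{2\alpha\nu^2}{1-\alpha\nu/\sqrt2},\qquad U(x)=x^2+c|x|,\qquad \bar u=\sqrt{U(h)/(1-\alpha)} .
$$

For a small $a>0$, put

$$
\lambda=\frac{c/2+2a(R+h)}{\Gamma(R+h)},\qquad q=1-\alpha\nu^2-\tfrac12\alpha a\lambda .
$$

As $a\to0$, $\lambda$ has a positive limit. We take $a$ so small that

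$$
\lambda\ge2a,\qquad q>0,\qquad a^2+\nu^2<1,\qquad a(2R_1+3\bar u)\le\nu .
\tag{3.2}
$$

Step 5 may require a still smaller $a$.

The function $H(t)=\frac2c(\lambda\Gamma(t)-2at)$ is odd, Lipschitz and nondecreasing on $[-R-h,R+h]$, with end values $\pm1$. Hence $(1+H)/2$ is the distribution function of a symmetric variable $Y$ on that interval, with a bounded density.

Let $\varepsilon^u=\pm1$ with equal probabilities. Let $\varepsilon^x$ equal $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. The system is

$$
X(x,u)=aZ+\nu(1+|x|)\varepsilon^x,\qquad Z=x+u+(h+2|u|)\varepsilon^u+Y,
$$

with stage cost $qx^2+u^2$. It has the form (1.1) with $\sigma\omega=aY$, and it is regular.

*Step 3: the one-step problem with terminal cost $U$.* Let $|x|\le R_1$ and $|u|\le\bar u$. By (3.2), $a|Z|\le\nu$. Hence $|X(x,u)|\le h$, and $X(x,u)$ has the sign of $\varepsilon^x$ whenever $\varepsilon^x\neq0$. With $g(t)=a^2t^2+\frac{ac}2E|t+Y|$, it follows that

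$$
\begin{aligned}
EU(X(x,u))={}&\tfrac12g(x+u+h+2|u|)+\tfrac12g(x+u-h-2|u|)\\
&+\nu^2x^2+\bigl(2\nu^2+c\nu/\sqrt2\bigr)|x|+\text{const}.
\end{aligned}
\tag{3.3}
$$

By the choice of $Y$, $g'=a\lambda\Gamma$ on $[-R-h,R+h]$. To the right of that interval $g''=2a^2\le a\lambda$, so $g'\le a\lambda\Gamma$ there.

Take $0\le x\le R_1$. At $u=0$, the derivatives of (3.3) in the directions $+1$ and $-1$ are

$$
\tfrac12\bigl[3g'(x+h)-g'(x-h)\bigr]\qquad\text{and}\qquad\tfrac12\bigl[g'(x+h)-3g'(x-h)\bigr].
$$

The first is positive. The second is positive for $x\le h$. It equals $\frac12a\lambda\varphi(x+h)$ for $h\le x\le R$, and it is at most $\frac12a\lambda\varphi(x+h)<0$ for $R<x\le R_1$. By (3.1), convexity and symmetry, for $|x|\le R_1$,

$$
u=0\ \text{ minimizes }\ u^2+\alpha EU(X(x,u))\iff x\in K .
\tag{3.4}
$$

*Step 4: the value function near the origin.* For $|x|\le h$ and $u=0$, the first line of (3.3) equals $\frac12a\lambda x^2$ plus a constant. The choices of $q$ and $c$ therefore give

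$$
qx^2+\alpha EU(X(x,0))=U(x)+(1-\alpha)v_0,\qquad v_0=\frac{\alpha EU(X(0,0))}{1-\alpha}.
$$

The interval $[-h,h]$ is invariant under the zero control. So $U+v_0$ is the cost of that control there, and

$$
u^*(x)^2\le V(x)\le U(x)+v_0\le\bar u^2,\qquad |x|\le h .
$$

By Step 3, the optimal control also keeps $[-h,h]$ invariant. Let $\Delta=\max_{|x|\le h}(U+v_0-V)\ge0$. Since $[-h,h]\subset K$, (3.4) gives

$$
V(x)\ge qx^2+u^*(x)^2+\alpha E\bigl[U(X(x,u^*(x)))+v_0\bigr]-\alpha\Delta\ge U(x)+v_0-\alpha\Delta .
$$

Thus $\Delta\le\alpha\Delta$, and $V=U+v_0$ on $[-h,h]$.

For $|x|\le R_1$ and $|u|\le\bar u$, the function $Q(x,u)$ now differs from the objective in (3.4) by a function of $x$. Since $Q$ is convex, $\mathcal R^0\cap[-R_1,R_1]=K$.

*Step 5: no inaction farther out.* Write $V=Lx^2+f$. The function $f$ is even and convex, and $f'(0+)=c$ by Step 4. As $a\to0$ we have $L\to1$, $G\to0$, $\mathcal W_u\to0$ and $\rho\to\nu$. In one dimension (2.2) holds for ordinary Lipschitz constants, and its right side tends to

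$$
\frac{2\alpha\nu^2}{1-\alpha\nu}\le\frac43c .
$$

We may therefore take $a$ so small that $\sup|f'|<\frac32c$.

Fix $x>R_1$ and put

$$
\psi(t)=2Lat+Ef'\bigl(a(t+Y)+\nu(1+x)\varepsilon^x\bigr).
$$

The derivative of $Q(x,\cdot)$ at $0$ in the direction $-1$ is $\frac12\alpha a[\psi(x+h)-3\psi(x-h)]$.

For $t=x-h$ we have $t+Y>0$. The event $\varepsilon^x=0$ then contributes at least $c/2$ to the expectation. Its complement contributes a nonnegative amount, because $f'$ is odd and nondecreasing. Since $x>2h$,

$$
3\psi(x-h)\ge6La(x-h)+\tfrac32c>2La(x+h)+\sup|f'|\ge\psi(x+h).
$$

Hence $x\notin\mathcal R^0$. By symmetry, $\mathcal R^0=K$. ∎

**Remark 3.2.** In this example $\bar\sigma_u=2B$, so an action may move the state in either direction. The decision to act compares the slopes of a convex function at two different points. Convexity does not restrict how often that comparison changes sign.

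## 4. Nondifferentiable optimization and a universal inaction region

We now fix the system and let a single initial coordinate select the shape. The controls after time zero carry out a computation, and the first control is nonzero exactly when that computation eventually gives a positive signal.

Let $\operatorname{sat}(t)=\min\{1,t_+\}$. Given $T\ge2$ and a scalar sequence $w$, write $\mathbf w_k=(w_{k-1},\dots,w_{k-2T})$.

A *clipped recursion* of period $T$ consists of linear forms $\ell_0,\dots,\ell_{T-1}$, affine functions $g_1,\dots,g_{T-1}$ of a parameter $s\in\mathbb R^d$, and a number $g_0$. All coefficients are rational. From $\mathbf w_0\in[0,1]^{2T}$ it generates, in round $j\ge0$,

$$
w_{jT+i}=\operatorname{sat}\bigl(\ell_i(\mathbf w_{jT+i})+g_i(s)\bigr)\quad(1\le i<T),\qquad h_j=\ell_0(\mathbf w_{(j+1)T})+g_0 .
\tag{4.1}
$$

We require that these expressions involve no $w_k$ with $k$ divisible by $T$. A round is thus a list of $T-1$ saturated affine operations on earlier results of the same round and of the preceding one. We call $h_j$ its *signal*.

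For a system given by Lemma 2.3, let $q_\epsilon(x,w)$ be the infimum of $\mathcal J_\epsilon$ from $x$ over controls with $u_0=w$. Both $q_\epsilon(x,w)$ and $q_\epsilon(x,w)-|w|$ are convex in $w$, being partial minima of convex functionals. If $\epsilon=0$ or $\alpha<1$, the unique minimizer of $q_\epsilon(x,\cdot)$ is $u^*(x)$.

**Lemma 4.1.** *For every clipped recursion and every $\alpha>0$, there are a regular system given by Lemma 2.3, of dimension $O(T^2)$, an affine map $\iota$, and constants $\beta\in(0,1)$ and $\gamma\ge1$ with the following property. For $x=\iota(s,\mathbf w_0,\tau)$, with $\mathbf w_0\in[0,1]^{2T}$ and $\tau\in\mathbb R$, and for $|w|\le1$,*

$$
q_0(x,w)-q_0(x,0)=|w|-\tau w+\gamma w^2+\sum_{j\ge0}\beta^{(j+1)T}\bigl[(h_j-2^{-j}w)_+-(h_j)_+\bigr].
\tag{4.2}
$$

*In particular, when $\sigma=0$,*

$$
\iota(s,\mathbf w_0,1)\in\mathcal R^0\iff h_j\le0\ \text{ for all }j\ge0 .
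\tag{4.3}
$$

*The system and $\iota$ are rational if $\alpha$ is.*

*Proof.* *The linear system.* Let $\zeta_{k+1}=\mathsf A_0\zeta_k+\mathsf B_0w_k$ be the system whose state stores:

- the past inputs $\mathbf w_k$;
- the numbers $S_{k-1},\dots,S_{k-T}$, where $S_k=w_k+\frac12S_{k-T}$;
- the endpoints of $T+1$ interval sequences $I_k,I^0_k,\dots,I_k^{T-1}$ of period $T$, in cyclic shift registers;
- a scalar $v_k$, with $v_{k+1}=0$.

Let $M_0=2+|g_0|+\max_i\|\ell_i\|_1$. The initial state is given by $\mathbf w_0$, by $S_k=0$ for $k<0$, by $v_0=\tau$, and by these intervals:

| Sequence | Special times | Value at special times | Value at other times |
|---|---|---|---|
| $I_k$ | $k\equiv0 \pmod T$ | $[-1,1]$ | $[0,1]$ |
| $I_k^0$ | $k\equiv0 \pmod T$ | $[-M_0,-g_0]$ | $[-M_0,M_0]$ |
| $I_k^i,\ i\ge1$ | $k\equiv i \pmod T$ | $\{g_i(s)\}$ | $[-M_0,M_0]$ |

This initial state is affine in $(s,\mathbf w_0,\tau)$. We define $\iota$ by padding it with zeros.

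*The cost.* Consider

$$
\begin{aligned}
\Phi_k={}&|w_k|+4\operatorname{dist}(w_k,I_k)+2\sum_{i=1}^{T-1}\operatorname{dist}\bigl(w_k-\ell_i(\mathbf w_k),I_k^i\bigr)+\operatorname{dist}\bigl(\ell_0(\mathbf w_k)-S_{k-T},I_k^0\bigr),\\
\Psi_k={}&\|\zeta_k\|^2+w_k^2-v_kw_k .
\end{aligned}
$$

For $a\le b$ one has $2\operatorname{dist}(t,[a,b])=|t-a|+|t-b|-(b-a)$. The endpoints are state coordinates. So there is a fixed matrix $\mathsf F$ such that $\Phi_k=|w_k|+\|\mathsf F(\zeta_k,w_k)\|_1$, up to a bounded term independent of the inputs. Also, $\Psi_k=\|(\zeta_k,w_k)\|_{\mathsf P}^2$ for a fixed $\mathsf P\succ0$.

Apply Lemma 2.3 with $\mathsf A=\theta\mathsf A_0$ and $\mathsf B=\theta\mathsf B_0$, for a small rational $\theta\in(0,1)$. As $\theta\to0$, the gain $\mathsf G$ tends to the minimizer $w=v/2$ of the quadratic stage cost. Thus $\mathsf G\ne0$ and $\|\mathsf A+\mathsf B\mathsf G\|=O(\theta)$, so the system is regular.

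Substitute $\xi_k=\theta^k\zeta_k$ and $u_k=\theta^kw_k$, and set $\beta=\alpha\theta<1$. Then

$$
\mathcal J_0=\text{const}+\sum_{k\ge0}\beta^k\bigl(\Phi_k+\theta^k\Psi_k\bigr).
\tag{4.4}
$$

*The optimal continuation.* Fix $w_0=w\in[-1,1]$. Let $\bar w$ follow (4.1), with $\bar w_0=w$ and $\bar w_{jT}=0$ for $j\ge1$. Its terms after time zero do not depend on $w$. Along $\bar w$ we have $|\bar w_k|\le1$ and $|S_k|\le2$, so every distance to $[-M_0,M_0]$ vanishes.

We claim that, for $k\ge1$, changing only $\bar w_k$ to $\bar w_k+e$ increases $\Phi_k$ by at least $|e|$. For $k\equiv0$ this is due to the term $|w_k|$. For $k\equiv i\neq0$, put $r=\ell_i(\bar{\mathbf w}_k)+g_i(s)$. The function

$$
t\mapsto|t|+4\operatorname{dist}(t,[0,1])+2|t-r|
$$

has slope at most $-1$ to the left of $\operatorname{sat}(r)$ and at least $1$ to its right. In both cases the remaining terms cannot decrease, which proves the claim.

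Now take any sequence $\bar w+e$ with $e_0=0$. Its state at time $k$ differs from that of $\bar w$ by at most $2\sum_{j<k}|e_j|$ in the $1$-norm. The function $\Phi_k$ is Lipschitz in the state. The function $\Psi_k$ is convex, and along $\bar w$ its gradient in the input-dependent coordinates is bounded for $k\ge1$. Hence there is an $M$, depending only on the recursion, such that for $k\ge1$

$$
\Phi_k(\bar w+e)-\Phi_k(\bar w)\ge|e_k|-M\sum_{j<k}|e_j|,\qquad
\Psi_k(\bar w+e)-\Psi_k(\bar w)\ge-M\sum_{j\le k}|e_j| .
$$

Since $\theta^k\le\theta$, the partial sum of (4.4) up to time $\kappa$ increases by at least

$$
\Bigl(1-\frac{M(\beta+\theta)}{1-\beta}\Bigr)\sum_{k=1}^\kappa\beta^k|e_k| .
$$

Choose $\theta$ so small that the first factor is positive. Then $\bar w$ attains $q_0(x,w)$.

*Dependence on the first control.* Along $\bar w$ we have $S_{jT}=2^{-j}w$, and the other $S_k$ do not depend on $w$. The terms $\Psi_k$ therefore contribute $\gamma w^2-\tau w$ plus a constant, for a fixed $\gamma\ge1$. The term $\Phi_0$ contributes $|w|$, and $\Phi_{(j+1)T}=(h_j-2^{-j}w)_+$. The other $\Phi_k$ do not depend on $w$. This proves (4.2).

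For $\tau=1$, the right side of (4.2) is positive when $w<0$. Its right derivative at $0$ is $-\sum_{j:h_j>0}\beta^{(j+1)T}2^{-j}$. Convexity gives (4.3). ∎

It remains to choose the recursion. Distances in $[0,1]^d$ are taken in the $1$-norm.

**Theorem 4.2.** *Fix $d\ge1$ and $\alpha>0$. There are a regular system of dimension $n=O(d^2)$ and an injective affine map $\iota:\mathbb R^d\times\mathbb R\times\mathbb R\to\mathbb R^n$ with the following properties, for every noise law as in Section 1. Let $\mathcal R_\epsilon^0$ denote the inaction region for $\sigma=\epsilon I$, and let*

$$
\mathcal R^0_\epsilon(p,\tau)=\{s\in[0,1]^d:\iota(s,p,\tau)\in\mathcal R_\epsilon^0\}.
$$

**I.** *For every compact $K\subset[0,1]^d$ there is $p\in[0,1]$ such that $\mathcal R_0^0(p,1)=K$.*

**II.** *Let $\alpha<1$. For every compact $K\subset[0,1]^d$ and every $\delta>0$, there are $p,\tau\in[0,1]$ and $\epsilon_0>0$ such that*

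$$
K\subset\mathcal R_\epsilon^0(p,\tau)\subset\{s:\operatorname{dist}(s,K)<\delta\}\qquad\text{for all }0\le\epsilon\le\epsilon_0 .
$$

*Proof of part (I).* Encode a bit sequence by $p=\sum_{l\ge1}2b_l3^{-l}$. Then $b_1=\operatorname{sat}(3p-1)$, and $\operatorname{sat}(3p-2b_1)$ is the code of the remaining bits.

The recursion stores such a code and a register $(c_0,c)\in[0,1]\times[0,1]^d$. Each round does three things.

1. It extracts $d+2$ bits $b^0,\dots,b^d,b^*$.
2. It replaces $c_i$ by $(c_i+b^i)/2$, for $i=0,\dots,d$.
3. It computes $\operatorname{sat}(c_i-s_i)$ and $\operatorname{sat}(s_i-c_i)$, for $i=1,\dots,d$.

This takes $5d+5$ operations, so $T=5d+6$. For $s\in[0,1]^d$, the quantity

$$
h=c_0-\|c-s\|_1-2(1-b^*)
$$

is an affine function of the results. We take it as the signal. When $b^*=0$ we have $h\le-1$. We call a round with $b^*=1$ a *test*.

Let $\mathbf w_0$ hold $p$ in the position of the stored code, and zeros elsewhere. Lemma 4.1 gives the system and the map $\iota(s,p,\tau)$. This map is injective, since $s_1,\dots,s_d$, $p$ and $\tau$ occur among its coordinates.

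Now let $K$ be given. For $t\in[0,1]^d\setminus K$, put $r(t)=\min\{1,\operatorname{dist}(t,K)\}$, with $r=1$ if $K$ is empty. Let $O_t$ be the open ball of center $t$ and radius $r(t)/4$.

In $l$ rounds, suitable bits bring each register coordinate from any value to within $2^{-l}$ of any target in $[0,1]$. So we can reach

$$
|c_0-r(t)/2|+\|c-t\|_1<r(t)/8
$$

and perform a test in the last of these rounds only. That test gives

$$
h\ge r(t)/8\quad\text{for }s\in O_t,\qquad h\le-3r(t)/8\quad\text{for }s\in K .
\tag{4.5}
$$

Countably many balls $O_t$ cover $[0,1]^d\setminus K$. Let $p$ encode the bits that perform their tests one after another, followed by zeros if the list is finite. Then some signal is positive exactly when $s\notin K$. The claim follows from (4.3). ∎

*Proof of part (II).* First, there is a constant $M_1$ such that, for all $x$, $w$ and $0\le\epsilon\le1$,

$$
q_0(x,w)\le q_\epsilon(x,w)\le q_0(x,w)+M_1\epsilon .
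\tag{4.6}
$$

For the lower bound, replace a control by its sequence of expectations and apply Jensen's inequality in (2.3). For the upper bound, use the deterministic optimal continuation. Then $z_k$ differs from its noiseless value by a centered vector with second moment $O(\epsilon^2)$, uniformly in $k$, $x$ and $w$. Each expected stage cost rises by $O(\epsilon)$, and $\sum\alpha^k<\infty$.

The set $K'=\{s\in[0,1]^d:\operatorname{dist}(s,K)\ge\delta\}$ is compact. Cover it by finitely many balls $O_t$, and let $p$ encode only their tests. By (4.5), there are $\mu\in(0,1)$ and $j_0$ such that:

- for $s\in K$, every signal satisfies $h_j\le-\mu$;
- for $s\in K'$, some signal with $j\le j_0$ satisfies $h_j\ge\mu$.

Set

$$
\lambda=\beta^{(j_0+1)T}2^{-j_0},\qquad\tau=1-\frac\lambda2,\qquad t_0=\min\Bigl\{\mu,\frac{\lambda}{4\gamma}\Bigr\},
$$

and choose $\epsilon_0\le1$ with $M_1\epsilon_0<\lambda t_0/4$. Write $x=\iota(s,p,\tau)$.

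For $s\in K'$, (4.2) gives

$$
q_0(x,t_0)-q_0(x,0)\le(1-\tau)t_0+\gamma t_0^2-\lambda t_0\le-\lambda t_0/4 .
$$

By (4.6), $q_\epsilon(x,t_0)<q_\epsilon(x,0)$. Thus $x\notin\mathcal R^0_\epsilon$.

For $s\in K$, the series in (4.2) vanishes when $|w|\le t_0$. The convex function $\tilde q(w)=q_\epsilon(x,w)-|w|$ therefore satisfies

$$
\tilde q(\pm t_0)-\tilde q(0)\le\tau t_0+\gamma t_0^2+M_1\epsilon<t_0 .
$$

All its subgradients at $0$ lie in $(-1,1)$. Hence $0$ minimizes $\tilde q(w)+|w|$, and $x\in\mathcal R_\epsilon^0$. ∎

To draw the consequences we quote three known facts.

- **(a)** In an o-minimal expansion of the real field, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components [11, Chapter 3].
- **(b)** The real field with all total Pfaffian functions, among them $\exp$ and $\operatorname{erf}$, is o-minimal [12].
- **(c)** There is a map $c\mapsto\operatorname{sat}(Wc+b)$ on a cube $[0,1]^N$, with rational $W$ and $b$, that simulates a universal Turing machine [8]. Input words are computably encoded as rational initial points. A designated coordinate stays at $0$ if the machine does not halt, and later takes the value $1$ if it halts.

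**Corollary 4.3.**

- *(i) For the system of Theorem 4.2 with $d=1$ and $\sigma=0$, neither $\mathcal R^0$ nor $u^*$ is definable in any o-minimal expansion of the real field.*
- *(ii) For the same system with $\alpha<1$ and $\sigma=\epsilon I$, the optimal law is not definable in any such structure as a function of $(x,\epsilon)$, $\epsilon>0$. This includes Gaussian noise.*
- *(iii) For each rational $\alpha>0$ there is a fixed regular system, with rational coefficients and $\sigma=0$, for which no algorithm decides whether a given $x\in\mathbb Q^n$ belongs to $\mathcal R^0$.*

*Proof.* If the optimal law is definable, so is its zero set, and so is the family of its sections.

For (i), take the Cantor set in Theorem 4.2(I) and use (a).

For (ii), take $K$ to be $l$ equally spaced points and $\delta$ less than half their spacing. By Theorem 4.2(II), some section with $\epsilon>0$ has at least $l$ components. Since $l$ is arbitrary, this contradicts (a).

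For (iii), write the map in (c) as a clipped recursion of period $N+1$, with one coordinate computed at each step. Let the signal be the designated coordinate minus $1/2$. By (4.3), the state that encodes a word lies in $\mathcal R^0$ exactly when the machine does not halt on that word. ∎

By (b), parts (i) and (ii) exclude every finite expression built from arithmetic, signs, exponentials, logarithms and the Gaussian distribution function. They also exclude expressions that solve equations or optimization problems of this kind in finitely many variables, such as Riccati equations.

The next proposition shows that part (II) of the theorem cannot be made exact. It also shows that Gaussian noise does not make the whole region connected.

**Proposition 4.4.** *Let $\alpha<1$ and let all noises be Gaussian.*

**I.** *For a regular system with $\sigma\sigma^\top\succ0$, every bounded line segment meets $\mathcal R^0$ in finitely many points and intervals.*

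**II.** *Let $\psi:\mathbb R^d\to\mathbb R$ be continuous and odd, and let $R,\delta>0$. There is a regular system with $\sigma\sigma^\top\succ0$, of dimension $n$ depending on these data, such that*

$$
\mathcal R^0=\{s\in\mathbb R^d:|\tilde\psi(s)|\le1\}\times\mathbb R^{n-d},
$$

*where $\tilde\psi$ is continuous and $|\tilde\psi-\psi|\le\delta$ on the ball of radius $R$. In particular, $\mathcal R^0$ can have arbitrarily many components.*

*Proof.* (I) Since $V$ has quadratic growth, its Gaussian average is real analytic in the mean and in the positive definite covariance. Divide the segment into finitely many closed pieces, each in a closed orthant. On one piece, and for either sign of $u$, the mean and covariance of $X(x,u)$ are polynomials in $u$ and the segment parameter. The covariance dominates $\sigma\sigma^\top$.

The two one-sided derivatives of $Q(x,\cdot)$ at $0$ thus extend analytically to a neighborhood of the piece. Each vanishes identically or has finitely many zeros on the piece. Their signs determine membership in $\mathcal R^0$.

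(II) Apply Lemma 2.3 with $\xi=s$, $\mathsf A=0$, $\mathsf B=0$ and $\epsilon=\varrho$. Take $\|z\|_{\mathsf P}^2=\|s\|^2+u^2-s_1u$, and let $\mathsf F$ have rows $(\sqrt2\,m_j^\top,b_j)$. The gain is $s_1/2$, so the system is regular. The stages in (2.3) decouple, and $u^*$ minimizes

$$
u^2-s_1u+|u|+\sum_jE\bigl|\sqrt2\,m_j^\top s+b_ju+\omega_j''\bigr| .
$$

So $u^*=0$ exactly when $|\tilde\psi(s)|\le1$, where $\tilde\psi(s)=-s_1+\sum_jb_j\operatorname{erf}(m_j^\top s)$.

We finish with the standard density argument for ridge functions [13]. Differentiating $\operatorname{erf}(\lambda m^\top s)$ at $\lambda=0$ shows that the closed span of these functions on the ball contains every odd power of every linear form. It thus contains all odd polynomials, and hence $\psi(s)+s_1$.

For the last assertion take $d=1$, $\psi(s)=2\sin s$, $\delta=1/2$ and $R$ large. ∎

**Remark 4.5.** In the systems of Lemma 4.1, the state- and control-dependent noise enters one coordinate only. Theorem 4.2(I) and Corollary 4.3(i) and (iii) are therefore also statements about the deterministic single-input regulator with quadratic and absolute-value costs. Over a finite horizon, the feedback of that regulator is piecewise affine with finitely many pieces, by parametric quadratic programming [14]. The infinite horizon is essential.

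The controls that witness $s\notin K$ can be extremely small. The results concern the exact region, and they do not obstruct the computation of nearly optimal controls.

## 5. Conclusion

For regular discounted systems, the Riccati equation confines the inaction region between parallel hyperplanes. In the scalar symmetric class of Theorem 3.1, the only further constraints are closedness, symmetry and a neighborhood of the origin.

In higher dimension, one single-input system without nature noise exhibits every compact subset of a cube as a section. Such a system exists for each $\alpha>0$, with overtaking optimality when $\alpha\ge1$. The representation in [1] therefore cannot be completed, under its own hypotheses, by a closed formula or by a general exact membership test. Nondegenerate Gaussian noise restores finiteness along bounded segments, but gives no bound depending only on the dimension.

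We have not determined the least dimension of a universal system. We also leave open whether a regular scalar system with Gaussian noise always has an interval as its inaction region.

## Appendix A. Proof of Proposition 2.2

*Part (i).* By Assumptions 2.1(ii),

$$
X(x,u)=Ax+Bu+\sum_it_id_i\varepsilon_i+\sigma\omega .
$$

Here the $d_i$ are the columns of $[\sigma_x\ \sigma_u]$, and $t_i=1+\lambda_i|(x,u)_i|$ with $\lambda_i\ge0$. The function $Ef(m+\sum_i t_id_i\varepsilon_i+\sigma\omega)$ is convex in $(m,t)$. By independence and Jensen's inequality, it is minimal in $t_i$ at $t_i=0$. It is therefore nondecreasing in $t_i\ge0$. Both claims follow.

*The Bellman operator.* Let $\varpi=\operatorname{tr}L(\sigma\sigma^\top+\sigma_x\sigma_x^\top+\sigma_u\sigma_u^\top)$. Equation (2.1) gives

$$
\|Cx+Du\|^2+\alpha E\|X(x,u)\|_L^2=\|x\|_L^2+\alpha\bigl[\Lambda(u-Gx)^2+\langle\mathcal W_x,|x|\rangle+\mathcal W_u|u|+\varpi\bigr].
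\tag{A.1}
$$

The entries of $\mathcal W_x$ and $\mathcal W_u$ are nonnegative. The Bellman operator sends $\|\cdot\|_L^2+f$ to $\|\cdot\|_L^2+\mathcal Tf$, where

$$
\mathcal Tf(x)=\alpha\min_v\bigl\{\Lambda v^2+\langle\mathcal W_x,|x|\rangle+\mathcal W_u|Gx+v|+\varpi+Ef(X(x,Gx+v))\bigr\}.
$$

By (i), $\mathcal T$ preserves convexity.

Equation (2.1) also says that $L$ equals $C^\top C+G^\top D^\top DG$ plus $\alpha$ times the matrix defining $\rho$. Hence $\alpha\rho^2\le1$ and $\alpha\rho\le\sqrt\alpha<1$. The noises are uncorrelated and $\bigl||s|-|t|\bigr|\le|s-t|$, so

$$
E\|X(x,Gx+v)-X(x',Gx'+v)\|_L^2\le\rho^2\|x-x'\|_L^2 .
$$

Thus $\mathcal T$ preserves the bound (2.2). For $f$ obeying that bound, the terms in braces other than $\Lambda v^2$ are Lipschitz in $v$, uniformly in $x$ and $f$. The minimizers therefore lie in a fixed bounded interval.

*A fixed point.* The functions $f_k=\mathcal T^k0$ increase and obey (2.2). They satisfy $f_{k+1}(0)\le\alpha f_k(0)+\text{const}$, so they converge locally uniformly to a convex $f$. Dominated convergence and the bound on the minimizers give $f=\mathcal Tf$. Hence $V=\|\cdot\|_L^2+f\ge0$ solves the Bellman equation. Strong convexity in $u$ makes the minimizer $u^*(x)$ unique and continuous, and $u^*(x)-Gx$ is bounded.

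*Verification.* The feedback $u^*$ has cost at most $V$, by telescoping and $V\ge0$. Since $C^\top C\succ0$, any control of finite cost has $\alpha^kEV(x_k)\to0$. Its cost is then

$$
V(x_0)+\sum_{k\ge0}\alpha^kE\bigl[Q(x_k,u_k)-V(x_k)\bigr].
$$

This proves (ii) and (iii).

If the noises are symmetric, $X(-x,-u)$ has the law of $-X(x,u)$. Then $\mathcal T$ preserves even functions, and (iv) follows from uniqueness. ∎

## Appendix B. Proof of Lemma 2.3

Let $\mathbf e$ be the last coordinate vector of $\mathbb R^{N+1}$. For a small rational $\varrho>0$, the right side of

$$
\alpha\mathsf H^\top\mathsf H=\mathsf P-\varrho^2\bigl(I+(\alpha+\alpha^2)\mathsf F^\top\mathsf F+\alpha\mathbf e\mathbf e^\top\bigr)
\tag{B.1}
$$

is positive definite, so such a matrix $\mathsf H$ exists. For rational data, a triangular factorization and Lagrange's four-square theorem give a rational $\mathsf H$ with at most $4(N+1)$ rows.

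Take the state $x=(\xi,\eta,\eta',\chi)$, with $\chi$ scalar. Omitting the additive term $\epsilon\omega_k$, the dynamics are

$$
\begin{gathered}
\xi_{k+1}=\mathsf A\xi_k+\mathsf Bu_k,\qquad\eta_{k+1}=\varrho\mathsf Fz_k,\qquad\eta'_{k+1}=\mathsf Hz_k,\\
\chi_{k+1}=\sum_{j=1}^J\Bigl(\frac1{2\alpha^2\varrho}+|\eta_{k,j}|\Bigr)\varepsilon^x_{k,N+j}+\Bigl(\frac1{2\alpha\varrho}+\varrho|u_k|\Bigr)\varepsilon_k^u .
\end{gathered}
$$

The output is $y=(\varrho\xi,\eta,\eta',\chi,\varrho u)$. Assumptions 2.1(i) and (ii) hold.

Up to terms independent of the control, $z_k$ contributes the expectations of the following quantities to the output energy:

- at time $k$: $\ \varrho^2\|z_k\|^2$;
- at time $k+1$: $\ \varrho^2\|\mathsf Fz_k\|^2+\|\mathsf Hz_k\|^2+\varrho^2u_k^2+\alpha^{-1}|u_k|$;
- at time $k+2$: $\ \varrho^2\|\mathsf Fz_k\|^2+\alpha^{-2}\|\mathsf Fz_k+\epsilon\varrho^{-1}\omega_k''\|_1$.

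All are nonnegative. Weighting them by $\alpha^k$, $\alpha^{k+1}$ and $\alpha^{k+2}$ and using (B.1) gives (2.3), by monotone convergence. The omitted terms are bounded at each stage, so their weighted sum $e_\kappa$ converges when $\alpha<1$.

Neither $\mathcal L^\alpha$ nor (2.1) involves $\sigma$, $\sigma_x$ or $\sigma_u$. For the remaining claims we may set these three matrices to zero.

With $u=0$, the quantity $\alpha^kE\|x_k\|^2=x_0^\top(\mathcal L^\alpha)^k(I)x_0$ then decays geometrically, because $\alpha\|\mathsf A\|^2<1$ and the other coordinates are driven by $\xi$ with a delay of at most two steps. This gives Assumptions 2.1(iii).

With a control, the computation above leaves only the cost $\sum\alpha^k\|z_k\|_{\mathsf P}^2$. Hence $G=(\mathsf G,0)$. The matrix $A+BG$ is block triangular with diagonal blocks $\mathsf A+\mathsf B\mathsf G$ and $0$, which gives its spectral radius. ∎
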